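\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Local Optimality of Frobenius Tests for Dense Covariance Alternatives: A Heat-Equation Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hansen, Ploberger and Tong that,
when $p/n\to\gamma$, the corrected Frobenius test of an identity covariance
is asymptotically most powerful against a Gaussian Orthogonal Ensemble
mixture of dense alternatives. We differentiate the mixture likelihood
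instead of evaluating it. The heat equation and the Gaussian Poincar\'e
inequality show that, as a function of the squared strength, it nearly solves
a scalar linear differential equation. Solving that equation gives both the
likelihood expansion and the asymptotic normality of the statistic. The proof
needs no limiting spectral law, no truncation of the prior, and no central
limit theorem. It also shows that the expansion holds uniformly over bounded
strengths, with a remainder of order $n^{-1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A natural way to test whether a covariance matrix is the identity is to
measure the Frobenius distance of the sample covariance from it. Quadratic
criteria of this kind go back to \citet{John:1971} and \citet{Nagao:1973},
and \citet{LedoitWolf:2002} analyzed them when the dimension $p$ is
proportional to the sample size $n$. \citet{ChenZhangZhong:2010} proved
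asymptotic normality for U-statistic versions, and \citet{CaiMa:2013} showed
that such a test achieves the minimax separation rate. Against rank-one
alternatives, the power envelope was found by
\citet{OnatskiMoreiraHallin:2013}, and quadratic tests lie below it.

\citet{HPT:2026}, henceforth HPT, found an experiment in which the Frobenius
test reaches the envelope. The precision matrix is $I_p+A+A^2$, where
$A=\omega H/n$ and $H$ is drawn from the Gaussian Orthogonal Ensemble (GOE).
Their main result, Theorem~1 of that paper, is that under the null the
likelihood ratio of this mixture satisfies
\[
\log g_n(\omega)=\omega^2U_n-\frac{\omega^4\gamma^2}{8}+o_{P_n}(1),
\qquad U_n\Rightarrow N(0,\gamma^2/4),
\]
where $U_n$ is the corrected Frobenius statistic. Optimality of the test and
a Gaussian limit experiment follow.

Their proof, the only one we know of, computes the integral over $H$. It
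replaces the conditional likelihood by a Gaussian surrogate, using the limits
of GOE traces and of the spectral edge. It integrates the surrogate in the
eigenbasis of the sample covariance, expands the result with three
Mar\v{c}enko--Pastur moments, and matches the resulting centering to that of
$U_n$. It then controls the tail of the surrogate integral through a
data-dependent tilt of the GOE and traces up to order six. Normality of $U_n$
is established separately by a martingale central limit theorem. These steps
occupy Appendices A--C of HPT.

The first contribution of this paper is a proof of the whole theorem that uses
none of these steps. Put $\theta=\omega^2$. The prior on $A$ is a heat kernel
with time proportional to $\theta$, so the $\theta$-derivative of the mixture
likelihood is the prior mean of the Laplacian of the conditional likelihood.
That Laplacian is explicit, and one gradient calculation compares it with
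$U_n$. With $L_n(\theta)=g_n(\sqrt\theta)$ and $\tau_n=p/(2n)$, the outcome is
\[
L_n'(\theta)=(U_n-\theta\tau_n^2)L_n(\theta)+O_{L^1(P_n)}(n^{-1/2}),
\qquad L_n(0)=1.
\]
An integrating factor gives the expansion. Because each mixture has total mass
one, the same equation determines the moment generating function of any limit
law of $U_n$, and that law is normal. Apart from basic facts about weak
convergence, the only results we quote are the Gaussian Poincar\'e inequality
and the standard bound on the norm of a Gaussian matrix.

The second contribution comes from the same argument. HPT state their
expansion for finitely many fixed strengths and without a rate. The
differential equation gives it uniformly on bounded intervals, with error
$O_{P_n}(n^{-1/2})$.

The ingredients have a history. \citet{Chesher:1984} observed that the score
for the variance of a random parameter, at variance zero, is the
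information-matrix statistic of \citet{White:1982}. A related statistic
underlies the optimal tests of \citet{CarrascoHuPloberger:2014}. We use
Chesher's identity at every value of the variance. Approximate differential
equations in the signal strength were used for spiked models by
\citet{ElAlaouiKrzakalaJordan:2020} and \citet{ElAlaouiJordan:2018}, who built
on the spin-glass methods of Guerra and Talagrand. Their equations govern the
characteristic function of the log likelihood ratio and are closed by a cavity
argument. Ours governs the likelihood ratio itself, sample by sample, which is
why it identifies the optimal statistic. \citet{HanJiangShen:2023} used
Poincar\'e inequalities to compare covariance statistics under the null and
the alternative. Finally, the principle that a quadratic log likelihood with
nonrandom curvature forces a normal limit belongs to Le Cam's theory of locally
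asymptotically quadratic families \citep{LeCamYang:2000}.

Section~\ref{sec:setup} sets out the experiment and the two inequalities.
Section~\ref{sec:likelihood} states the theorem and derives it from two lemmas.
Section~\ref{sec:scope} describes what the argument does and does not cover,
and Section~\ref{sec:discussion} concludes. The lemmas are proved in
Appendix~\ref{app:proofs}.

\section{The dense experiment and the corrected statistic}
\label{sec:setup}

We observe independent $N_p(0,\Sigma)$ vectors $X_1,\ldots,X_n$ and test
$H_0:\Sigma=I_p$. The null law of the sample is $P_n$, and
$\hat R_n=n^{-1}\sum_tX_tX_t'$.

\begin{assumption}[Proportional growth]
\label{ass:gamma}
$\gamma_n=p/n\to\gamma\in(0,\infty)$ as $n\to\infty$.
\end{assumption}

Put $\tau_n=\gamma_n/2$ and $\tau=\gamma/2$. Throughout, $\Theta<\infty$ is an
arbitrary bound on the squared strength. The letter $C$ denotes constants that
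depend only on $\Theta$ and $\sup_n\gamma_n$.

\subsection{The GOE mixture}

Give the space $\mathbb S^p$ of symmetric matrices the inner product
$\langle S,T\rangle=\tr(ST)$. Let $\mathcal B$ be the orthonormal basis formed
by the matrices $e_ie_i'$ and $(e_ie_j'+e_je_i')/\sqrt2$, $i<j$. Squaring and
adding these matrices gives
\begin{equation}
\sum_{B\in\mathcal B}B^2=\frac{p+1}{2}I_p.
\label{eq:basis}
\end{equation}
Under the GOE law $Q_n$, the coordinates $\langle H,B\rangle$,
$B\in\mathcal B$, are independent $N(0,2)$ variables.

For $A\in\mathbb S^p$ let $\Sigma_A=(I_p+A+A^2)^{-1}$. Since
$1+u+u^2\ge3/4$, this matrix is positive definite and
\begin{equation}
\|\Sigma_A\|_{\op}\le4/3\qquad\text{for every }A.
\label{eq:bounded}
\end{equation}
Write $P_{n,A}$ for the law of the sample when $\Sigma=\Sigma_A$, with
expectation $\E_A$ and variance $\var_A$. The mixture at strength
$\omega\ge0$ and its likelihood ratio are
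\[
G_n(\omega)=\int P_{n,\omega H/n}\,\dd Q_n(H),
\qquad g_n(\omega)=\frac{\dd G_n(\omega)}{\dd P_n}.
\]
The corrected Frobenius statistic is
\begin{equation}
U_n=\frac1{2n^2}\sum_{s<t}\langle X_sX_s'-I_p,\;X_tX_t'-I_p\rangle.
\label{eq:U}
\end{equation}
Expanding the inner product entry by entry gives equation~(5) of HPT. By
independence,
\begin{equation}
m_n(A):=\E_AU_n=\frac{n-1}{4n}\|\Sigma_A-I_p\|_F^2.
\label{eq:mean}
\end{equation}

\subsection{Two Gaussian inequalities}

The Gaussian Poincar\'e inequality states that
$\var F(Z)\le\E\|\nabla F(Z)\|^2$ for a standard normal vector $Z$ and a
continuously differentiable $F$ \citep[Theorem~3.20]{BLM:2013}. Let $\nabla_t$
be the gradient in $X_t$. Writing $X_t=\Sigma_A^{1/2}Z_t$ and using
\eqref{eq:bounded}, we obtain, for every polynomial $F$ in the sample,
\begin{equation}
\var_AF\le\frac43\,\E_A\sum_{t=1}^n\|\nabla_tF\|^2.
\label{eq:poincare}
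\end{equation}

If $Z$ is a $k\times l$ matrix of independent standard normal variables, then
$\mathbb P(\|Z\|_{\op}>\sqrt k+\sqrt l+x)\le2e^{-x^2/2}$ for $x\ge0$
\citep[Corollary~5.35]{Vershynin:2012}. In law,
$\hat R_n=n^{-1}\Sigma_A^{1/2}ZZ'\Sigma_A^{1/2}$ with $Z$ of size $p\times n$,
and $H=(Z+Z')/\sqrt2$ with $Z$ of size $p\times p$. Integrating the tail bound
therefore gives
\begin{equation}
\sup_A\E_A\|\hat R_n\|_{\op}^3\le C,
\qquad \E_{Q_n}\|H\|_{\op}^4\le Cn^2.
\label{eq:norms}
\end{equation}

\section{Mixture score and local optimality}
\label{sec:likelihood}

Parts (i)--(iii) of the following theorem are Theorem~1 of HPT. The uniform
bound \eqref{eq:uniform} strengthens it. As usual, $\Phi$ is the standard
normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.

\begin{theorem}[Uniform likelihood expansion and local optimality]
\label{thm:main}
Under Assumption~\ref{ass:gamma}, for every $\Theta<\infty$,
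\begin{equation}
\sup_{0\le\theta\le\Theta}
\Big|\log g_n(\sqrt\theta)-\theta U_n+\tfrac12\theta^2\tau_n^2\Big|
=O_{P_n}(n^{-1/2}).
\label{eq:uniform}
\end{equation}
Moreover, fix $\omega>0$ and $\alpha\in(0,1)$, and put
$s_\omega=\omega^2\gamma/2$ and
$\varphi_n^U=1\{2U_n/\gamma_n>z_{1-\alpha}\}$.
\begin{enumerate}
\item[(i)] Under $P_n$,
\[
\log g_n(\omega)=\omega^2U_n-\frac{\omega^4\gamma^2}{8}+o_{P_n}(1),
\qquad U_n\Rightarrow N(0,\tau^2),
\]
and $G_n(\omega)$ is contiguous to $P_n$.
\item[(ii)] Let $\Psi_n$ be a possibly randomized Neyman--Pearson test of
$P_n$ against $G_n(\omega)$ with size $\alpha$ and critical value
$k_{n,\alpha}$. Then
\[
k_{n,\alpha}\to\exp\{s_\omega z_{1-\alpha}-s_\omega^2/2\},
\]
and $\E|\Psi_n-\varphi_n^U|\to0$ under both $P_n$ and $G_n(\omega)$. The test
$\varphi_n^U$ maximizes the limiting GOE-weighted power among tests of
asymptotic level $\alpha$.
\item[(iii)] For any fixed $\theta_1,\ldots,\theta_m\ge0$, under $P_n$,
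\[
\Big(U_n,\big(\log g_n(\sqrt{\theta_j})\big)_{j\le m}\Big)
\Rightarrow
\Big(U,\big(\theta_jU-\tfrac12\theta_j^2\tau^2\big)_{j\le m}\Big),
\qquad U\sim N(0,\tau^2),
\]
so the finite subexperiments converge to those of the Gaussian shift
$\{N(\theta\tau^2,\tau^2):\theta\ge0\}$. Under $G_n(\omega)$,
$2U_n/\gamma_n\Rightarrow N(s_\omega,1)$, and the power of $\varphi_n^U$ tends
to $1-\Phi(z_{1-\alpha}-s_\omega)$.
\end{enumerate}
\end{theorem}

\subsection{The score in the squared strength}

The conditional likelihood ratio $\ell_n(A)=\dd P_{n,A}/\dd P_n$ is given by
\begin{equation}
\log\ell_n(A)=\frac n2\log\det(I_p+A+A^2)
-\frac n2\langle\hat R_n,A+A^2\rangle.
\label{eq:loglr}
\end{equation}
Let $\pi_\theta$ be the law of $\sqrt\theta H/n$, and let
$\Delta=\sum_{B\in\mathcal B}\partial_B^2$ be the Laplacian in $A$. Define
\[
L_n(\theta)=g_n(\sqrt\theta)=\int\ell_n(A)\,\pi_\theta(\dd A),
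\qquad
V_n(A)=\frac{\Delta\ell_n(A)}{n^2\ell_n(A)}.
\]
The derivative of $A\mapsto I_p+A+A^2$ is the self-adjoint linear map
$J_A(S)=S+AS+SA$ on $\mathbb S^p$.

\begin{lemma}[Exact score identity]
\label{lem:score}
For every sample, $L_n$ is continuously differentiable on $[0,\infty)$, with
$L_n(0)=1$ and
\begin{equation}
L_n'(\theta)=\int V_n(A)\ell_n(A)\,\pi_\theta(\dd A).
\label{eq:heat}
\end{equation}
Furthermore, $\E_AV_n(A)=0$ and
\begin{equation}
V_n(A)=\frac14\|J_A(\hat R_n-\Sigma_A)\|_F^2
-\frac{p+1}{2n}\tr(\hat R_n-\Sigma_A)-\kappa_n(A),
\label{eq:V}
\end{equation}
where $\kappa_n(A)$ does not depend on the sample.
\end{lemma}

The squared Frobenius norm is already visible in \eqref{eq:V}. For typical
$A$, the map $J_A$ is close to the identity and $\Sigma_A$ is close to $I_p$.
The next lemma shows that $V_n(A)$ and $U_n$ then differ essentially by the
mean of $U_n$.

\begin{lemma}[Score comparison]
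\label{lem:comparison}
Under Assumption~\ref{ass:gamma}, for $0\le\theta\le\Theta$,
\[
\E_{G_n(\sqrt\theta)}|U_n|\le C,
\qquad
\int\E_A\big|V_n(A)-U_n+\theta\tau_n^2\big|\,\pi_\theta(\dd A)\le Cn^{-1/2}.
\]
\end{lemma}

Both lemmas are direct calculations, given in full in
Appendix~\ref{app:proofs}.

\subsection{From the score to the likelihood}

We now prove Theorem~\ref{thm:main}.

\medskip\noindent
\emph{Step 1: solve the differential equation.}
Put $r_n(\theta)=L_n'(\theta)-(U_n-\theta\tau_n^2)L_n(\theta)$. By
\eqref{eq:heat},
\[
r_n(\theta)=\int\{V_n(A)-U_n+\theta\tau_n^2\}\,\ell_n(A)\,\pi_\theta(\dd A).
\]
The factor $\ell_n(A)$ turns $\E_{P_n}$ into $\E_A$. Tonelli's theorem and
Lemma~\ref{lem:comparison} therefore give
\begin{equation}
\E_{P_n}\delta_n\le Cn^{-1/2},
\qquad\text{where }\delta_n=\int_0^\Theta|r_n(\theta)|\,\dd\theta.
\label{eq:residual}
\end{equation}
Let $\Lambda_n(\theta)=\exp(\theta U_n-\theta^2\tau_n^2/2)$. The ratio
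$L_n/\Lambda_n$ equals one at zero and has derivative $r_n/\Lambda_n$. Hence,
for every sample,
\begin{equation}
\sup_{0\le\theta\le\Theta}
\left|\frac{L_n(\theta)}{\Lambda_n(\theta)}-1\right|
\le Ce^{\Theta|U_n|}\delta_n.
\label{eq:ratio}
\end{equation}
Lemma~\ref{lem:comparison} at $\theta=0$ shows that $U_n=O_{P_n}(1)$. The right
side of \eqref{eq:ratio} is thus $O_{P_n}(n^{-1/2})$, and taking logarithms
proves \eqref{eq:uniform}.

\medskip\noindent
\emph{Step 2: read off the limit law.}
By tightness, any subsequence has a further subsequence along which the null
law of $U_n$ converges to a probability measure $\mu$. Let $\theta\ge0$, take
$\Theta\ge\theta$, and let $f$ be continuous with compact support. Since $U_n$
is bounded where $f(U_n)\ne0$, \eqref{eq:residual} and \eqref{eq:ratio} give,
along that subsequence,
\[
\E_{G_n(\sqrt\theta)}f(U_n)
=\E_{P_n}\{f(U_n)\Lambda_n(\theta)\}+o(1)
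\to\int f\,\dd\mu_\theta,
\qquad
\mu_\theta(\dd u)=e^{\theta u-\theta^2\tau^2/2}\mu(\dd u).
\]
By Lemma~\ref{lem:comparison}, $U_n$ is also tight under $G_n(\sqrt\theta)$.
The vague limit $\mu_\theta$ is therefore a probability measure, and the
convergence is weak. In particular,
\[
\int e^{\theta u}\mu(\dd u)=e^{\theta^2\tau^2/2}
\qquad\text{for every }\theta\ge0.
\]
It follows that $\int e^{zu}\mu_1(\dd u)=e^{z\tau^2+z^2\tau^2/2}$ for $|z|<1$.
So $\mu_1=N(\tau^2,\tau^2)$, and by tilting,
$\mu_\theta=N(\theta\tau^2,\tau^2)$ for every $\theta\ge0$. These limits do not
depend on the subsequence, and hence
\begin{equation}
U_n\Rightarrow N(\theta\tau^2,\tau^2)
\quad\text{under }G_n(\sqrt\theta),\qquad\theta\ge0.
\label{eq:clt}
\end{equation}

All the limits in (i) and (iii) follow from \eqref{eq:uniform},
\eqref{eq:clt}, and Slutsky's lemma. Under $P_n$, $g_n(\omega)$ converges in
law to $\exp(s_\omega Z-s_\omega^2/2)$ with $Z\sim N(0,1)$. This limit has mean
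one, which is the criterion for contiguity in Le Cam's first lemma
\citep[Lemma~6.4]{vanderVaart:1998}.

\medskip\noindent
\emph{Step 3: match the thresholds.}
This last step is the usual Neyman--Pearson argument, which HPT also use. The
critical value $k_{n,\alpha}$ is a $(1-\alpha)$-quantile of $g_n(\omega)$ under
$P_n$. The lognormal limit has a unique such quantile, so
$k_{n,\alpha}\to\exp(s_\omega z_{1-\alpha}-s_\omega^2/2)$. With
$T_n=2U_n/\gamma_n$, part (i) gives
\[
\log g_n(\omega)-\log k_{n,\alpha}
=s_\omega(T_n-z_{1-\alpha}+\varepsilon_n),
\qquad\varepsilon_n=o_{P_n}(1).
\]
The tests $\Psi_n$ and $\varphi_n^U$ agree on
$\{|T_n-z_{1-\alpha}|>|\varepsilon_n|\}$. This event has probability tending
to one under $P_n$, because $T_n\Rightarrow N(0,1)$, and under $G_n(\omega)$ by
contiguity. Finally, every test $\varphi_n$ satisfies
$\{g_n(\omega)-k_{n,\alpha}\}(\Psi_n-\varphi_n)\ge0$, and so
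\[
\E_{G_n(\omega)}\varphi_n
\le\E_{G_n(\omega)}\Psi_n+k_{n,\alpha}(\E_{P_n}\varphi_n-\alpha).
\]
If $\limsup_n\E_{P_n}\varphi_n\le\alpha$, the upper limit of the right side is
at most the limiting power of $\varphi_n^U$. This proves (ii) and completes the
proof.\qed

\section{Scope of the argument}
\label{sec:scope}

Theorem~\ref{thm:main} treats the exact quadratic path and the untruncated GOE
prior, for every $\gamma\in(0,\infty)$ and every fixed strength. Normality of
the prior enters through the heat equation, and normality of the sample through
\eqref{eq:poincare}--\eqref{eq:loglr}. Step~2 therefore gives the limit law of
$U_n$ only in the Gaussian experiment, which is all that the theorem asserts.

The martingale argument of HPT does more: it covers non-Gaussian nulls with
$4+\eta$ moments and is the starting point for their studentized and demeaned
tests. We do not reprove those results or their weak-factor theorem. Their
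rigidity theorem uses the mixture likelihood only through the conclusions of
Theorem~\ref{thm:main}, so the present proof can be substituted there without
other changes. We do not claim that the rate in \eqref{eq:uniform} is sharp.

\section{Discussion}
\label{sec:discussion}

Differentiation shortens the proof for two reasons. First, the conditional log
likelihood is of order $n$, whereas the mixture log likelihood is of order one.
A direct evaluation must track large terms until they cancel, and must keep the
fourth-order term of the log determinant. The score $V_n(A)$ is of order one
from the start. Its mean is exactly zero, so the constant $\kappa_n(A)$ is
never evaluated, and the term $-\omega^4\gamma^2/8$ comes from integrating the
mean $\theta\tau^2$ of $U_n$.

Second, the error $r_n(\theta)$ is weighted by the true likelihood. Its
$L^1(P_n)$ norm is bounded by an ordinary moment in the model where $A$ is drawn
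from the prior and the sample from $P_{n,A}$. Atypical directions count only
according to their prior probability, and no separate tail analysis is needed.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section~\ref{sec:likelihood}}
\label{app:proofs}

We abbreviate $\Sigma=\Sigma_A$ and $J=J_A$, and write $J^2=J\circ J$.

\subsection{Proof of Lemma~\ref{lem:score}}

Replacing $A$ by $A+uB$ adds $uJ(B)+u^2B^2$ to the precision matrix.
Differentiating \eqref{eq:loglr} therefore gives
\begin{equation}
\begin{aligned}
\partial_B\log\ell_n&=-\frac n2\langle\hat R_n-\Sigma,J(B)\rangle,\\
\partial_B^2\log\ell_n&=-n\langle\hat R_n-\Sigma,B^2\rangle
-\frac n2\tr[\{\Sigma J(B)\}^2].
\end{aligned}
\label{eq:derivatives}
\end{equation}
Sum $\partial_B^2\ell_n/\ell_n=(\partial_B\log\ell_n)^2+\partial_B^2\log\ell_n$
over $B\in\mathcal B$. Self-adjointness of $J$, Parseval's identity, and
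\eqref{eq:basis} yield \eqref{eq:V}, with
$\kappa_n(A)=(2n)^{-1}\sum_B\tr[\{\Sigma J(B)\}^2]$. For symmetric $S$, the
Gaussian quadratic form $\langle\hat R_n-\Sigma,S\rangle$ has mean zero and
variance $2n^{-1}\tr\{(\Sigma S)^2\}$ under $P_{n,A}$. Taking $S=J(B)$ shows
that the first term of \eqref{eq:V} has mean $\kappa_n(A)$. Hence
$\E_AV_n(A)=0$.

Now fix the sample. Since $\langle\hat R_n,I_p+A+A^2\rangle\ge0$,
\[
\ell_n(A)\le\det(I_p+A+A^2)^{n/2}\exp\{n\tr(\hat R_n)/2\}.
\]
Together with \eqref{eq:bounded} and \eqref{eq:derivatives}, this shows that
$\ell_n$, $\partial_B\ell_n$, and $\partial_B^2\ell_n$ grow at most
polynomially in $A$. For $\theta>0$ we may thus differentiate
$L_n(\theta)=\E_{Q_n}\ell_n(\sqrt\theta H/n)$ under the expectation and
integrate by parts in each $N(0,2)$ coordinate of $H$:
\[
L_n'(\theta)
=\frac1{2n\sqrt\theta}\sum_{B\in\mathcal B}
\E_{Q_n}\big\{\langle H,B\rangle\,(\partial_B\ell_n)(\sqrt\theta H/n)\big\}
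=\frac1{n^2}\E_{Q_n}(\Delta\ell_n)(\sqrt\theta H/n).
\]
This is \eqref{eq:heat}. By dominated convergence, $L_n$ and the last
expression are continuous on $[0,\infty)$, so the identity extends to
$\theta=0$, where $L_n(0)=\ell_n(0)=1$.\qed

\subsection{Proof of Lemma~\ref{lem:comparison}}

\emph{Conditional variances.}
Fix $A$, and put $a=\|A\|_{\op}$, $b=a+a^2$, and
$\rho=2+\|\hat R_n\|_{\op}$. We have $\Sigma-I_p=-\Sigma(A+A^2)$,
$\|J(S)-S\|_{\op}\le2a\|S\|_{\op}$, and
$\sum_t\|X_t\|^2=n\tr(\hat R_n)$. Consequently
\begin{equation}
\|\Sigma-I_p\|_{\op}\le\tfrac43b,
\qquad
\|J^2(S)-S\|_{\op}\le4b\|S\|_{\op},
\qquad
\frac1{n^2}\sum_t\|X_t\|^2\le\gamma_n\rho.
\label{eq:elementary}
\end{equation}
Also $\E_A\rho^3\le C$ by \eqref{eq:norms}. Differentiating \eqref{eq:U} and
\eqref{eq:V} in $X_t$ gives
\begin{align*}
\nabla_tU_n&=\frac1{n^2}\sum_{s\ne t}(X_sX_s'-I_p)X_t
=\frac1n(\hat R_n-I_p)X_t-\frac{\|X_t\|^2-1}{n^2}X_t,\\
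\nabla_tV_n(A)&=\frac1n\{J^2(\hat R_n-\Sigma)\}X_t-\frac{p+1}{n^2}X_t.
\end{align*}
Since $0\preceq\sum_{s\ne t}X_sX_s'\preceq n\hat R_n$, the first expression
shows that $\|\nabla_tU_n\|\le\rho\|X_t\|/n$. By \eqref{eq:poincare} and
\eqref{eq:elementary},
\begin{equation}
\var_AU_n\le\tfrac43\gamma_n\E_A\rho^3\le C.
\label{eq:varU}
\end{equation}

The two gradients nearly cancel:
\begin{equation}
\nabla_t\{V_n(A)-U_n\}=\frac1nMX_t+\frac{\|X_t\|^2-p-2}{n^2}X_t,
\label{eq:difference}
\end{equation}
where $M=\{J^2(\hat R_n-\Sigma)-(\hat R_n-\Sigma)\}-(\Sigma-I_p)$. By
\eqref{eq:bounded} and \eqref{eq:elementary}, $\|M\|_{\op}\le4b\rho$, so
\[
\E_A\sum_t\|n^{-1}MX_t\|^2\le16\gamma_nb^2\,\E_A\rho^3\le Cb^2.
\]
For the second term of \eqref{eq:difference}, let
$\xi=X_1'\Sigma^{-1}X_1\sim\chi_p^2$. Then $\|X_1\|^2\le\frac43\xi$ and
$\big|\|X_1\|^2-\xi\big|\le\frac43b\xi$. The chi-square moments
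$\E\{\xi(\xi-p-2)^2\}=2p(p+2)$ and $\E\xi^3=p(p+2)(p+4)$ give
\[
\frac1{n^4}\sum_t\E_A\{(\|X_t\|^2-p-2)^2\|X_t\|^2\}
\le\frac C{n^3}(p^2+b^2p^3)\le C(n^{-1}+b^2).
\]
A second use of \eqref{eq:poincare} now yields, for every $A$,
\begin{equation}
\var_A\{V_n(A)-U_n\}\le C(n^{-1}+b^2).
\label{eq:varD}
\end{equation}

\medskip\noindent
\emph{Conditional means.}
Let $A\sim\pi_\theta$ with $\theta\le\Theta$. By \eqref{eq:norms},
$\E a^4\le Cn^{-2}$, and hence $\E b\le Cn^{-1/2}$. An eigenvalue $u$ of $A$
corresponds to the eigenvalue $-u(1-v)$ of $\Sigma-I_p$, where
$v=u^2/(1+u+u^2)$ satisfies $0\le v\le\frac43\min(1,u^2)$. Thus
$|u^2(1-v)^2-u^2|\le2u^2v\le3u^4$, and
\[
\E\big|\|\Sigma-I_p\|_F^2-\|A\|_F^2\big|\le3p\,\E a^4\le Cn^{-1}.
\]
The variable $\|A\|_F^2$ is distributed as
$2\theta n^{-2}\chi^2_{p(p+1)/2}$. Its mean is $4\theta\tau_n^2+O(n^{-1})$ and
its standard deviation is $O(n^{-1})$. By \eqref{eq:mean},
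\begin{equation}
\int|m_n(A)-\theta\tau_n^2|\,\pi_\theta(\dd A)\le Cn^{-1}.
\label{eq:meanbound}
\end{equation}

\medskip\noindent
\emph{Conclusion.}
Under $P_{n,A}$, the mean of $U_n$ is $m_n(A)$ and, by Lemma~\ref{lem:score},
the mean of $V_n(A)-U_n$ is $-m_n(A)$. Hence \eqref{eq:varU} and
\eqref{eq:varD} give
\begin{align*}
\E_A|U_n|&\le C+m_n(A),\\
\E_A|V_n(A)-U_n+\theta\tau_n^2|
&\le C(n^{-1/2}+b)+|m_n(A)-\theta\tau_n^2|.
\end{align*}
Integrating against $\pi_\theta$, and using $\E b\le Cn^{-1/2}$ and
\eqref{eq:meanbound}, proves both claims.\qed

\end{document}
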